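# A Short Proof for the Threshold Algorithm in Multiple Objective Bottleneck and k-max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gorski, Klamroth and Ruzika gave a threshold algorithm for combinatorial problems on $n$ elements with one arbitrary objective and $p$ bottleneck or $k$-max objectives. Their main theorem asserts that it is correct and takes time $\mathcal{O}(n^p\cdot T)$, where $T\ge n$ is the time to set up and solve one $\varepsilon$-constraint subproblem. We give a direct proof. It rests on one observation: the iteration that disposes of the threshold vector of a feasible solution finds a solution that is at least as good in every objective. Neither the theory of $\varepsilon$-constraint scalarization nor an analysis of the skipped subproblems is needed. Correctness and the bound of $n^p$ subproblems hold for every $p$. For fixed $p$, the time bound also covers bookkeeping and dominance filtering, which the original analysis does not count.

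*Keywords:* multiple objective combinatorial optimization, threshold algorithm, bottleneck, $k$-max

## 1. Introduction

A route, a network or an assignment is often only as good as its worst component. If a few outliers can be tolerated, its $k$-th worst component is the relevant one. This article concerns the trade-off between several criteria of this kind and one further criterion, such as total cost.

Let $\mathcal{E}$ be a ground set of $n$ elements and let $\mathcal{X}$ be a family of subsets of $\mathcal{E}$, the *feasible solutions*. For $i=1,\dots,p$, where $p\ge1$, we are given costs $c^i\colon\mathcal{E}\to\mathbb{Z}$ and a positive integer $k_i$ with $k_i\le|S|$ for all $S\in\mathcal{X}$. The *$k$-max objective* $g_i(S)$ is the $k_i$-th largest of the numbers $c^i(e)$, $e\in S$, counted with multiplicity. For $k_i=1$ it is a *bottleneck objective*. With $g=(g_1,\dots,g_p)$ and an arbitrary function $f\colon\mathcal{X}\to\mathbb{Z}$, the problem is

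$$\min\ F(S)=(f(S),g(S))\quad\text{s.t. } S\in\mathcal{X}. \tag{MCOP}$$

For vectors, $y\leqq z$ means that $y_i\le z_i$ for all $i$. A solution $S'$ *dominates* $S$ if $F(S')\leqq F(S)$ and $F(S')\ne F(S)$. The minimal elements of $F(\mathcal{X})$ under $\leqq$ form the *non-dominated set* $\mathcal{Y}_N$, and their preimages are the *efficient* solutions. The task is to find one efficient solution for each point of $\mathcal{Y}_N$.

Gorski, Klamroth and Ruzika [1, Theorem 3.4] state that their threshold algorithm does this in time $\mathcal{O}(n^p\cdot T)$, where $T$ is the time for one subproblem. We prove this theorem for the same algorithm, with the same skipping rules and with arbitrary tie-breaking in the subproblems. If only the subproblems are charged, as in [1], the bound holds for every $p$. For fixed $p$ it holds with all other work charged as well.

Section 2 compares the proof with earlier arguments. Section 3 contains the algorithm, the proof, and the specializations to bottleneck and $k$-max objectives. Section 4 concludes.

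## 2. Literature Review

Threshold methods for a single bottleneck objective go back to Edmonds and Fulkerson [2]. Shortest paths with a cost and two bottleneck objectives were treated by Pinto, Bornstein and Maculan [3]. Pinto and Pascoal [4] reduced the number of subproblems by using the objective values of the paths already found. The algorithm of [1] extends this scheme to general feasible sets, any $p$, and $k$-max objectives. Bornstein, Maculan, Pascoal and Pinto [5] give a related algorithm, with reoptimization, for one cost and several bottleneck objectives. Our description of [3–5] relies on abstracts and on the account in [1], so the detailed comparison below is with [1].

The argument in [1] justifies the algorithm as a shortcut through the enumeration of all subproblems. It has five ingredients:

- the $\varepsilon$-constraint theory of Chankong and Haimes [6], which shows that full enumeration suffices;
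- a count of the threshold vectors (Lemma 3.1 there);
- a proof that an optimal solution remains optimal on a box of subproblems (Lemma 3.2);
- a proof that infeasibility passes to tighter subproblems (Lemma 3.3);
- a final filter, for which the reader is referred to [4].

Another route to the non-dominated set is through the optimal value as a function of the thresholds. Fallah, Ralphs and Boland [7] develop it for mixed integer linear problems.

Both routes describe the optimum at every threshold vector. The proof below does not need this information. It follows one feasible solution to one iteration, and this single step replaces the $\varepsilon$-constraint theory and both propagation lemmas. The filter then reuses the marking operation of the main loop.

The tools are elementary and known. Covering all feasible solutions cell by cell is standard for approximate Pareto sets; see Papadimitriou and Yannakakis [8]. The closest argument we know is that of Herzel, Bazgan, Ruzika, Thielen and Vanderpooten [9, Lemma 1 and Theorem 3], where a subproblem is solved in every cell and the output is left unfiltered. Our point is that a covering argument applies directly to the adaptive algorithm, so that skipping needs no separate justification. Sorting to remove one coordinate from a dominance test is taken from Kung, Luccio and Preparata [10]. The decomposition into dyadic intervals is that of Bentley's segment tree [11, Chapter 10].

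## 3. The Algorithms

Replacing each cost by its rank among the distinct values of $c^i$ preserves all comparisons between values of $g_i$. We may therefore assume that $c^i(\mathcal{E})=\{0,\dots,t_i\}$ with $t_i<n$. Write $[a,b]=\{x\in\mathbb{Z}^p: a\leqq x\leqq b\}$ for a *box*, and put $t=(t_1,\dots,t_p)$. The *grid* $G=[0,t]$ has at most $n^p$ points and contains $g(S)$ for every $S\in\mathcal{X}$. Each $\varepsilon\in G$ defines the subproblem

$$\min\ f(S)\quad\text{s.t. } g(S)\leqq\varepsilon,\ S\in\mathcal{X}. \tag{$A_\varepsilon$}$$

Let $T$ bound the time to set up $(A_\varepsilon)$ and either report infeasibility or return an optimal solution with its value. Setting up a subproblem involves a pass over $\mathcal{E}$, as in Algorithms 2 and 3 of [1], so $T\ge n$. Arithmetic operations, comparisons and array accesses have unit cost.

**Algorithm 1** (threshold algorithm of [1], with an explicit filter)

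```
 1  Set L = ∅ and leave all points of G unmarked.
 2  for ε ∈ G in decreasing lexicographic order do
 3      if ε is unmarked then
 4          Solve (A_ε).
 5          if it is feasible, with optimal solution S*, then
 6              Add S* to the list L and mark [g(S*), ε].
 7          else mark [0, ε].
 8  Erase all marks.
 9  for S ∈ L in non-decreasing lexicographic order of F(S) do
10      if g(S) is unmarked then output S.
11      Mark [g(S), t].
```

Lines 1–7 are the main loop of [1, Algorithm 1]. The index used there is $\nu_i=t_i+1-\varepsilon_i$, and the zero entries of the matrix $A$ are our marked points. Lines 8–11 carry out the filter step.

**Theorem 3.1** *For every $p$, Algorithm 1 outputs exactly one efficient solution for each point of $\mathcal{Y}_N$, and nothing else. It solves at most $n^p$ subproblems. For fixed $p$, its total running time, including marking and filtering, is $\mathcal{O}(n^p\cdot T)$.*

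*Proof. Correctness.* Let $S\in\mathcal{X}$. The first loop marks every grid point, at the latest on its own turn. Consider an iteration $\varepsilon$ that marks $g(S)$. Then $g(S)\leqq\varepsilon$, so $S$ is feasible for $(A_\varepsilon)$. Hence this iteration adds to $L$ a solution $S^\star$ with $f(S^\star)\le f(S)$, and the box it marks is $[g(S^\star),\varepsilon]$. Since this box contains $g(S)$,

$$F(S^\star)\leqq F(S). \tag{1}$$

Thus every point of $F(\mathcal{X})$ lies above a point of its subset $F(L)$, and the two sets have the same minimal elements.

The second loop runs in non-decreasing order of $f$. It therefore rejects $S$ exactly when an earlier entry $S'$ satisfies $F(S')\leqq F(S)$. Any entry that dominates $S$ comes earlier. So the output consists of the first representative of each minimal element of $F(L)$, that is, of each point of $\mathcal{Y}_N$.

*Running time.* Each grid point causes at most one subproblem, which gives the bound $n^p$.

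Now fix $p$. To store the marks, take a balanced binary tree with leaves $0,\dots,n-1$, and call the set of leaves below a node a *dyadic interval*. There are fewer than $2n$ of these. Each leaf lies in $\mathcal{O}(\log n)$ of them, and each interval is a union of $\mathcal{O}(\log n)$ of them, found along the paths to its endpoints. Keep one bit for each of the $\mathcal{O}(n^p)$ products of $p$ dyadic intervals. To mark a box, decompose its sides and set the bits of the resulting products. To test a point, read the bits of the products containing it. Either operation takes time $\mathcal{O}(\log^p n)\subseteq\mathcal{O}(n)$.

Each vector $g(S^\star)$ is found in time $\mathcal{O}(n)$ by counting the elements of each rank. Ranking the costs and sorting $L$ take time $\mathcal{O}(n^p\log n)$. The total is $\mathcal{O}(n^p(T+n))=\mathcal{O}(n^p\cdot T)$. □

The estimate $|\mathcal{Y}_N|\le n^p$, which is Lemma 3.1 of [1], is now a consequence of the theorem.

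**Remark 3.2** If $p$ is part of the input, a variant of the algorithm has total running time $\mathcal{O}(n^p(T+pn))$ with an absolute constant. Here $pn$ is just the size of the cost data.

Omit the marks in the first loop, so that all subproblems are solved and (1) holds with $\varepsilon=g(S)$. Sort $L$ by $f(S)$ and then by the lexicographic position of $g(S)$ in $G$. In the second loop keep one bit per grid point, and perform line 11 by a search that moves upwards from $g(S)$ in unit steps and stops at marked points. Before each search the marked set is closed upwards, so the search reaches every unmarked point of the box. Each point is marked at most once, at cost $\mathcal{O}(p)$.

It remains to recover the two forms of the subproblem used in [1]. The $k$-th largest entry of a list exceeds a threshold exactly when at least $k$ entries do. With $D_i=\{e\in\mathcal{E}: c^i(e)>\varepsilon_i\}$, this reads

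$$g_i(S)\le\varepsilon_i\iff|S\cap D_i|\le k_i-1. \tag{2}$$

### 3.1. Multiple Objective Bottleneck Problems

If all $k_i=1$, then (2) says that the constraints of $(A_\varepsilon)$ forbid precisely the elements of $D=D_1\cup\dots\cup D_p$. For an objective $f=f_w$ defined by element weights $w$, Algorithm 2 of [1] enforces this by raising the weights on $D$ to $+\infty$. This presupposes that the objective *respects infinite weights*: the change makes it infinite on solutions that meet $D$ and leaves it unchanged on the others. The property is used implicitly in [1, Lemma 3.5], and it holds for sum and bottleneck objectives.

**Corollary 3.3** *Let $p$ be fixed, let all $k_i=1$, and let $f=f_w$ respect infinite weights. Then (MCOP) can be solved in time $\mathcal{O}(n^p\cdot T)$, where $T\ge n$ bounds the time to modify the weights and minimize the resulting single objective over $\mathcal{X}$.*

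*Proof.* By (2), the solutions of finite modified value are the feasible solutions of $(A_\varepsilon)$, and their values are unchanged. Apply Theorem 3.1. □

For fixed $p$ and a sum objective $f$, this gives polynomial time for spanning trees, assignments, and shortest paths with non-negative weights.

### 3.2. Multiple Objective k-max Problems

For general $k_i$, Algorithm 3 of [1] solves the following problem, whose side constraints are sums with binary coefficients:

$$\min\ f(S)\quad\text{s.t. } |S\cap D_i|\le k_i-1\ \ (i=1,\dots,p),\quad S\in\mathcal{X}. \tag{$B_\varepsilon$}$$

**Corollary 3.4** *For fixed $p$ and arbitrary $f$, (MCOP) can be solved in time $\mathcal{O}(n^p\cdot T)$, where $T\ge n$ bounds the time to set up and solve $(B_\varepsilon)$.*

*Proof.* By (2), the problems $(A_\varepsilon)$ and $(B_\varepsilon)$ coincide. Apply Theorem 3.1. □

## 4. Conclusions and Future Research

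The threshold algorithm is correct because it cannot mark the point $g(S)$ without finding a solution at least as good as $S$. The argument does not depend on the order in which the grid is visited, so other orders, for instance those suited to reoptimization, need no new proof.

Optimality of $S^\star$ is used only in the inequality $f(S^\star)\le f(S)$. Suppose that $f\ge0$ and that the subroutine decides feasibility exactly but returns only a feasible $\alpha$-approximate solution. The same proof then shows that every $S\in\mathcal{X}$ is matched by an output solution $S'$ with $f(S')\le\alpha f(S)$ and $g(S')\leqq g(S)$.

The proof gives no information on the size of $T$. It therefore does not address the question, raised in [1], of which feasible sets allow $(B_\varepsilon)$ to be solved in polynomial time.
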